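# Small Risk Forces Hidden Features: A Near-Fiber Theorem for Networks with Unbounded Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Unused coordinates can be appended to a representation without changing the predictor, so supervised behavior cannot certify that information is absent. This paper proves that even approximate supervised behavior certifies that certain information is present and used. Fix a smooth teacher network and any student architecture built from semialgebraic operations, exponentials and logarithms. Wherever the student's output is within $\varepsilon$ of the teacher's, apart from a set of volume $O(\varepsilon^\alpha)$, one of boundedly many affine probes recovers the teacher's core features with error $O(\varepsilon^\alpha)$. Steering along dual directions reproduces the teacher's first-order response with the same accuracy. For almost every multilayer or transformer teacher, the core covers every neuron and attention head. The estimate is uniform over all student weights, with no norm, minimality or genericity assumption. A version for classification error holds on the decision boundary. The proof rests on a specialization theorem for exponential differential fields. The constants depend on the teacher and the student architecture and are not explicit.

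**Keywords:** representation identifiability, stability, probing, steering, Ax–Schanuel theorem, o-minimality

## 1 Introduction

A trained network is usually known to be good in one sense: its risk is small. Claims about what it has learned concern its hidden representation. Sevetlidis (2026) describes the gap through the map that sends a representation–head pair to its predictor. A property can be inferred from the predictor only if it is constant on the fibers of this map. Many properties are not, because a representation $h$ can be replaced by $(h,q)$ with a head that ignores $q$.

That obstruction only adds information. It leaves the opposite question open. *Can a network have small risk while lacking the hidden features of the network that generated its labels?*

Exact identifiability theorems do not answer this, since a trained network only approximates its target. Continuity does not answer it either. As weights diverge, a fixed architecture can simulate derivatives, products and hard switches. The near-fiber, meaning the set of networks with small error, can therefore contain networks far from every exact implementation. It can be nonempty at every tolerance while the exact fiber is empty.

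This paper controls the whole near-fiber. A teacher $f$ has core features $h$ and corresponding sensitivities $\beta$. A student has an output $g_\theta$ and a vector $u_\theta$ of smooth-unit pre-activations and softmax logits. Outside a set of volume $O(\varepsilon^\alpha)$,

$$
|g_\theta(x)-f(x)|\le\varepsilon
\quad\Longrightarrow\quad
h(x)=Qu_\theta(x)+c+O(\varepsilon^\alpha).
$$

The matrix $Q$ comes from a finite list that is independent of $\theta$, and the offset $c$ takes boundedly many values.

There are three contributions. **First**, Theorem 3.5 shows that the algebraic structure of a computation with exponentials survives arbitrary degeneration of its weights. **Second**, Theorems 3.6 and 3.7 turn this into power-law guarantees for decoding and steering, and for decoding from hard labels. **Third**, these guarantees give a converse to the augmentation obstruction. Up to boundedly many recodings and a small error, every low-risk representation is an augmentation of the core.

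Section 2 reviews earlier work, and Section 3 contains the theory. Section 4 gives witnesses showing that several features of the statements cannot be removed. Sections 5 and 6 discuss scope and conclude.

## 2 Background and Related Work

Exact identifiability is understood for several architectures. Fefferman (1994) treated generic deep tanh networks, and Vlačić and Bölcskei (2021) removed the genericity assumptions. Konda (2026) identifies generic LLaMA-style decoders up to a gauge group, and identifies their sublayers against wider decoders of the same depth. That paper explicitly leaves stability aside. Theiss et al. (2026) separate essential from auxiliary features within symmetry orbits of networks with one hidden layer. All these results compare exactly equal functions within one family of architectures.

Approximate results have a narrower reach. Nielsen et al. (2026) bound the dissimilarity of final-layer representations by a logit distance. Grohs and Trödler (2026) prove generic full rank and stable sampling for tanh networks. The closest work in aim is that of Yamins and Nayebi (2026), who derive hidden-layer alignment for minimal ReLU and softplus networks. Their approximate weak–strong equivalence theorem ranges over compact sets of networks. Here the student may be redundant, may have a different type and depth from the teacher, and may have arbitrary weights.

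The difficulty caused by unbounded weights is well documented. Petersen, Raslan and Voigtlaender (2021) show that fixed-size function classes are typically not closed and that parameters cannot be recovered stably. Bioli et al. (2026) analyze limits of shallow tanh networks with diverging parameters. The present result identifies a quantity that stays stable at every depth.

The tools are classical. Ax (1971) supplies the independence of certain differential forms; see also Kirby (2010). For smooth feedforward students, the exact case $\varepsilon=0$ is a short consequence of Ax's theorem, in the spirit of Risch (1979), and is not the contribution here. Marcotte and Bruna (2026) have used Ax's theorem for interpolation by attention networks. Tameness comes from Wilkie (1996), and Kratsios et al. (2026) catalogue the architectures it covers. The dimension count in Theorem 3.5 is related in spirit to Wilkie's valuation inequality. Its coarsening step follows Aschenbrenner, van den Dries and van der Hoeven (2017, §4.4). Lemma 3.2(ii) adapts an argument of Kurdyka (1998).

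## 3 Theory

Throughout, $\mathcal X=[0,1]^d$, and $|\cdot|$ on vectors is the maximum norm. The constant $M$ may increase from line to line.

### 3.1 Architectures, teachers, and cores

**Definition 1 (Architecture).** An architecture is a semialgebraic set $Z$ of triples $(\theta,x,z)$, together with designated coordinates $u_1,\dots,u_n$, $E_1,\dots,E_n$ and output coordinates $g$ of $z$. A *trace* at $(\theta,x)$ with *shift* $b\in\mathbb R^n$ is a vector $z$ satisfying

$$
(\theta,x,z)\in Z,\qquad E_j=\exp(u_j+b_j)\quad(1\le j\le n).
$$

A parameter $\theta$ is *admissible* if every $x\in\mathcal X$ has exactly one trace with shift $0$, and at most one with each sufficiently small shift.

The unshifted trace defines the predictor $g_\theta(x)$ and the representation $u_\theta(x)$, whose coordinates are called *exponents*. The shifted output is $g_\theta(x;b)$. The *steering response* in direction $b$ is

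$$
S_b\,g_\theta(x)=\frac{d}{dt}\,g_\theta(x;tb)\Big|_{t=0}.
$$

Any assertion about this quantity includes its existence.

In a feedforward network, $z$ lists the node values. An exponential gate has input $u_j$ and output $E_j$, and a logarithm gate has the reverse. The definition covers sigmoid, tanh, SiLU, softplus, the tanh form of GELU, ReLU, softmax attention, normalization and top-$k$ routing. It also covers implicit layers with unique solutions.

**Definition 2 (Teacher).** A teacher is a single feedforward circuit with real constants and gates $+$, $\times$, reciprocal, square root, $\exp$ and $\log$. On $\mathcal X$, the arguments of reciprocals are nonzero and those of roots and logarithms are positive. Its output is $f$, its exponents are $v_i$, and its *sensitivities* are

$$
\gamma_i(x)=\partial f(x;b)/\partial b_i\big|_{b=0}.
$$

These functions are analytic near $\mathcal X$. A teacher may contain unused or duplicated units, and the next definition removes them.

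**Definition 3 (Core).** Let $H\subseteq\mathcal X$. Restrict all functions to $H$, and let $[v]$ denote the class of $v$ modulo constants. Write

$$
\sum_i\gamma_i\otimes_{\mathbb Q}[v_i]=\sum_{l=1}^m\beta_l\otimes_{\mathbb Q}[h_l]
\tag{1}
$$

with $m$ minimal. The pair $(h,\beta)$ is a *core* on $H$.

By linear algebra, the $\beta_l$ are $\mathbb Q$-independent rational combinations of the $\gamma_i$. The $h_l$ are $\mathbb Q$-independent modulo constants, and are taken to be rational combinations of the $v_i$.

Two families of teachers serve as examples.

- *Multilayer networks* are fully connected, with biases and an affine output. The activation is the sigmoid $\sigma(a)$, tanh $2\sigma(2a)-1$, SiLU $a\sigma(a)$, or GELU in the form $a\sigma(c_1a+c_3a^3)$. Each neuron has one exponent, the argument of $\sigma$, which determines the pre-activation $a$.
- *Transformers* are pre-norm residual networks on a fixed number of real tokens of dimension at least two. They have softmax heads, causal or not, and the activations above or SwiGLU. The normalization is $\mathsf N(z)=z/\sqrt{c+\|z\|_2^2}$ with $c>0$. Each position outputs a linear function of its normalized final state. The exponents of a head are the differences between each logit and the first logit in its row.

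**Proposition 3.1 (Generic cores are complete).** In both families, for almost all weights, $(v,\gamma)$ is a core on $\mathcal X$. For almost every scalar-output multilayer network, and every nonempty open subset $H$ of the regular part of $\{f=0\}\cap(0,1)^d$, each $v_i|_H$ is a constant plus a rational combination of the core features on $H$.

*Proof.* Fix a nonzero rational vector $q$. The functions $q\cdot\gamma$ and $\nabla(q\cdot v)$ are analytic in inputs and weights jointly. There are countably many $q$, so it suffices to show that each function is nonzero for some weights.

In a multilayer network, choose a neuron $i$ with $q_i\ne0$ in the last layer on which $q$ is nonzero. Set the incoming weights of that layer to zero, and keep only one path from that layer to the output, starting at $i$ and having nonzero derivative. Then $q\cdot\gamma=q_i\gamma_i\ne0$. Next choose weights that make some input to neuron $i$ nonconstant. Changing its incoming weights can make $v_i$ constant or nonconstant, and changes no other term of $q\cdot v$. Hence $q\cdot v$ is nonconstant for one of these choices.

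In a transformer, choose a neuron or head on which $q$ is nonzero, and set the weights of all other neurons and heads to zero. Their exponents become constant and their sensitivities vanish. The sensitivities of the chosen unit at different positions affect different outputs. For a neuron, the exponents at different positions are nonconstant functions of different tokens, which settles this case.

For a head, let $a_t,b_t$ be two coordinates of $\mathsf N(x_t)$. These range jointly over an open set, since $\mathsf N$ is a local diffeomorphism. The logits $a_tb_j$ give exponents $a_t(b_j-b_1)$, $j\ge2$, which are independent modulo constants. With zero logits and values $b_j$, the sensitivities at position $t$ are a common nonzero factor times $b_j-\bar b$, $j\ge2$, where $\bar b$ is the mean over visible positions. These are also independent.

For the last claim, the output bias does not affect $\gamma$. The zero set of $q\cdot\gamma$ is null. By the coarea formula, it meets the regular part of almost every level set in a $(d-1)$-dimensional null set. So the $\gamma_i$ remain independent on $H$, and (1) gives the claim. ∎

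### 3.2 Two estimates for definable families

*Definable* means definable with real parameters in the real exponential field, which is o-minimal (Wilkie, 1996). Cell decomposition, monotonicity, uniform finiteness and definable choice are used as in van den Dries (1998). Admissibility, traces and steering responses are definable.

**Lemma 3.2.** Let $a_\lambda$ be a definable family of $C^1$ functions on open subsets of a unit cube. There is $M$ such that, for every $\lambda$:

1. $\operatorname{vol}\{|a_\lambda|\le\delta,\ |\nabla a_\lambda|\ge\eta\}\le M\delta/\eta$ for all $\delta,\eta>0$;
2. some set $B_\lambda$ of at most $M$ reals satisfies $\operatorname{dist}(a_\lambda(s),B_\lambda)\le M|\nabla a_\lambda(s)|$ for all $s$.

*Proof.* (i) A line in direction $j$ meets $\{|a_\lambda|\le\delta,\ |\partial_ja_\lambda|\ge\eta\}$ in boundedly many points and intervals. Each interval has length at most $2\delta/\eta$. Integrate and sum over $j$.

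(ii) Put $\psi(y)=\inf\{|\nabla a_\lambda(s)|:a_\lambda(s)=y\}$. Partition the range of $a_\lambda$ into boundedly many points and open intervals on which $\psi$ is monotone. Let $B_\lambda$ consist of these points and the finite endpoints.

For $\delta>0$, choose definably a point $p(y)$ with $a_\lambda(p(y))=y$ and $|\nabla a_\lambda(p(y))|\le\psi(y)+\delta$. The curve $p$ has boundedly many $C^1$ pieces with monotone coordinates. Hence $\int\|p'\|_1\le M$, uniformly in $\lambda$ and $\delta$.

Suppose $\psi$ is nondecreasing on $(y_0,y_1)$. Integrating $1=\nabla a_\lambda\cdot p'$ gives $y-y'\le M(\psi(y)+\delta)$ for $y_0<y'<y<y_1$. So $y_0$ is finite and $y-y_0\le M\psi(y)$. If $\psi$ is nonincreasing, use $y_1$. ∎

### 3.3 Tight pairs

Let $F$ be an algebraically closed field of characteristic zero with derivations $\partial_1,\dots,\partial_{d'}$ and common constant field $F^\partial$. Let $\mathcal E(F)$ be the $\mathbb Q$-space of those $u$ for which some $E_u\in F^\times$ satisfies $\partial_jE_u=E_u\partial_ju$ for all $j$. The element $E_u$ is unique up to a constant factor. Thus the Kähler differential

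$$
\omega_u=dE_u/E_u-du\in\Omega_{F/F^\partial}
$$

is well defined. It is $\mathbb Q$-linear in $u$, vanishes for constant $u$, and satisfies $\omega_u(\partial_j)=0$.

**Lemma 3.3 (Ax, 1971).** If $u_1,\dots,u_n\in\mathcal E(F)$ are $\mathbb Q$-independent modulo $F^\partial$, then the $\omega_{u_i}$ are $F$-independent.

*Proof.* The Lie derivative $L_j(a\,db)=\partial_ja\,db+a\,d\partial_jb$ kills every $\omega_u$. A shortest linear relation, normalized to have a coefficient $1$, therefore has constant coefficients. Write its coefficient vector as $\sum_lc_lq_l$, with $\mathbb Q$-independent constants $c_l$ and nonzero integer vectors $q_l$. Then $\sum_lc_l\,dE_{q_l\cdot u}/E_{q_l\cdot u}$ is exact. An exact sum of logarithmic differentials with $\mathbb Q$-independent constant coefficients has all its arguments algebraic over the constants (Ax, 1971; Rosenlicht, 1976, Proposition 4). Hence $q_l\cdot u$ is constant, a contradiction. ∎

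Suppose $F$ contains elements $s_1,\dots,s_{d'}$ with $\partial_js_i=\delta_{ij}$. Let $U\subseteq\mathcal E(F)$ be a finite-dimensional subspace with $U\cap F^\partial=0$. Evaluation on the $\partial_j$ and Lemma 3.3 show that the $ds_j$ and the $\omega_u$, for $u$ in a basis of $U$, are independent. Therefore

$$
\operatorname{trdeg}(F/F^\partial)\ge d'+\dim U.
\tag{2}
$$

**Definition 4 (Tight pair).** The pair $(F,U)$ is *tight* if equality holds in (2). These forms are then a basis of $\Omega_{F/F^\partial}$. For a linear map $\lambda:U\to\mathbb Q$, let $D_\lambda$ be the unique derivation of $F$ over $F^\partial$ with

$$
D_\lambda s_j=0,\qquad\omega_u(D_\lambda)=\lambda(u).
$$

Informally, a tight field has no transcendence beyond what its inputs and exponents account for. The derivation $D_\lambda$ is the algebraic form of steering.

### 3.4 The specialization theorem

Degenerating weights will be described by a valuation, and their limit by its residue field. The danger is that cancellations might create new transcendental functions in the limit. The following lemma supplies derivations that rule this out.

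**Lemma 3.4.** Let $C\subseteq L$ be algebraically closed fields with a real valuation $w$ of residue characteristic zero. Denote their residue fields by $k_C\subseteq k_L$ and their value groups by $\Gamma_C\subseteq\Gamma_L$. Let $z_1,\dots,z_\tau\in L$ lift a transcendence basis of $k_L/k_C$. Let the values of $y_1,\dots,y_\rho\in L$ form a $\mathbb Q$-basis of $\Gamma_L/\Gamma_C$, with coordinate functionals $\chi_i$.

Then $L$ has an immediate extension $\mathbb H$ with derivations $D'_1,\dots,D'_\tau,D''_1,\dots,D''_\rho$ over $C$. Each satisfies $w(Da)\ge w(a)$, and

$$
D'_iz_j=\delta_{ij},\qquad D'_iy_j=D''_iz_j=0,\qquad D''_iy_j=\delta_{ij}y_j.
$$

For $a\ne0$, the residue of $D''_ia/a$ is $\chi_i(w(a))$.

*Proof.* Two results of Kaplansky (1942) apply in residue characteristic zero. Maximal immediate extensions are unique up to isomorphism. An algebraically closed valued field embeds in the Hahn field with the same residue field and value group, and this Hahn field is maximal and algebraically closed.

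Embed $C$ in $k_C((t^{\Gamma_C}))\subseteq\mathbb H:=k_L((t^{\Gamma_L}))$. The value of a polynomial in $z,y$ over $C$ is the least value of its terms. So $z_i\mapsto\bar z_i$, $y_i\mapsto t^{w(y_i)}$ extends the embedding to $C(z,y)$. It extends further to the algebraic closure of $C(z,y)$, because extensions of a valuation to an algebraic closure are conjugate. Both $L$ and $\mathbb H$ are immediate over this field. By uniqueness, $L$ embeds in $\mathbb H$ over it. Now put

$$
D'_i\sum a_\mu t^\mu=\sum\frac{\partial a_\mu}{\partial\bar z_i}t^\mu,
\qquad
D''_i\sum a_\mu t^\mu=\sum\chi_i(\mu)a_\mu t^\mu .
$$

These have the stated properties. ∎

Let a valuation have ring $\mathcal O$ and maximal ideal $\mathfrak m$. If $\partial\mathfrak m\subseteq\mathfrak m$, then $\partial\mathcal O\subseteq\mathcal O$. Otherwise some $y\in\mathcal O$ has $\eta=1/\partial y\in\mathfrak m$, and $1=\partial(\eta y)-y\,\partial\eta\in\mathfrak m$. Such a derivation therefore acts on the residue field. Bars denote residues.

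**Theorem 3.5 (Specialization).** Let $(F,U)$ be tight, with $\mathbb R\subseteq F^\partial$ and $\operatorname{trdeg}(F/\mathbb R)<\infty$. Let $\nu$ be a valuation on $F$, trivial on $\mathbb R$, with ring $\mathcal O$, ideal $\mathfrak m$ and residue field $k$. Suppose that $s_j\in\mathcal O$ and $\partial_j\mathfrak m\subseteq\mathfrak m$ for all $j$, and that

$$
\nu(u)\ge\min_j\nu(\partial_ju)\qquad(u\in U).
\tag{3}
$$

Then there is a subspace $V\subseteq U\cap\mathcal O$ such that:

1. $(k,\bar V)$ is tight.
2. If $\lambda:U\to\mathbb Q$ vanishes on $U\cap\mathfrak m$, then $D_\lambda$ preserves $\mathcal O$ and $\mathfrak m$. It induces $D_{\bar\lambda}$ on $k$, where $\bar\lambda(\bar u)=\lambda(u)$ for $u\in V$.

*Proof.* The rank of $\nu$ is at most $\operatorname{trdeg}(F/\mathbb R)$. The proof is by induction on this rank, and rank zero is trivial. Let $w$ be the rank-one coarsening of $\nu$, with ring $\mathcal O_w\supseteq\mathcal O$, ideal $\mathfrak m_w\subseteq\mathfrak m$ and residue field $k_w$. In Steps 1–4, bars refer to $w$.

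*Step 1: the derivations are continuous.* For $y\in\mathfrak m$ and $\partial=\partial_j$,

$$
2\nu(\partial y)\ge\nu(y).
$$

Otherwise $\partial y\ne0$ and $y=\eta(\partial y)^2$ with $\eta\in\mathfrak m$. Differentiating gives $1=\partial\eta\,\partial y+2\eta\,\partial^2y\in\mathfrak m$, which is impossible.

So $\partial_j$ preserves $\mathfrak m_w$ and $\mathcal O_w$ and is $w$-continuous. It extends to the completion $L$ of $F$, which is algebraically closed and has the same residue field and value group. Put $C=L^\partial\supseteq F^\partial$.

If $w(E)>0$, then $\partial_j(E^{1/N})\in\mathfrak m_w$ gives $w(\partial_jE/E)>-w(E)/N$ for every $N$. Treating inverses and units as well, $\partial_jE/E\in\mathcal O_w$ for all $E\in F^\times$. Taking $E=E_u$ and using (3) yields $U\subseteq\mathcal O_w$.

*Step 2: three kinds of exponent.* Define

$$
U^-=U\cap\mathfrak m_w,\qquad U^0=\{u\in U:w(E_u)\in\Gamma_C\}.
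$$

For $u\in U^-$, the series $\exp u$ converges in $L$. By continuity, $E_u/\exp u\in C$. Hence $U^-\subseteq U^0$.

For $u\in U^0$, a $C$-multiple of $E_u$ is a unit, so $\bar u\in\mathcal E(k_w)$. If $\bar u$ is constant, (3) gives $u\in U^-$. Thus $\overline{U^0}\cong U^0/U^-$ contains no nonzero constant. Set

$$
a=d'+\dim(U^0/U^-),\qquad b=\dim(U/U^0).
$$

Let $\tau=\operatorname{trdeg}(k_w/k_C)$ and $\rho=\dim_{\mathbb Q}(\Gamma_L/\Gamma_C)$, both finite. Since $k_C\subseteq k_w^\partial$, inequality (2) gives $\tau\ge a$. The map $u\mapsto w(E_u)$ embeds $U/U^0$ in $\Gamma_L/\Gamma_C$, so $\rho\ge b$.

*Step 3: the count.* Apply Lemma 3.4, choosing the $z_i$ and $y_i$ in $F$. Each resulting derivation $D$ is continuous and kills $C$. It can be applied termwise to $\exp u$, so $\omega_u(D)=0$ for $u\in U^-$.

Form a matrix $T$ whose rows are these $\tau+\rho$ derivations, evaluated on the following $a+b$ forms. The first $a$ are the $ds_j$ and the $\omega_u$ for a basis of $U^0$ modulo $U^-$. The last $b$ are the $\omega_u$ for a basis of $U$ modulo $U^0$.

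By tightness, an $\mathbb H$-combination of the derivations that kills these forms kills $F$. It then kills every $z_i$ and $y_i$, so its coefficients vanish. The rows of $T$ are therefore independent, and $\tau+\rho\le a+b$. It follows that

$$
\tau=a,\qquad\rho=b.
$$

Hence $(k_w,\overline{U^0})$ is tight. Also $k_w^\partial$ is algebraic over the algebraically closed field $k_C$, so the two coincide.

*Step 4: steering.* The entries of $T$ have nonnegative value, because $s_j\in\mathcal O_w$ and $U\subseteq\mathcal O_w$. Consider its residue matrix.

The $D'_i$ induce a basis of the derivations of $k_w$ over $k_w^\partial$. Their block on the first $a$ columns is therefore invertible. The $D''_i$ give zero on those columns. On the last $b$ columns they give the invertible matrix with entries $\chi_i(w(E_u))$. Thus $T$ is invertible over the valuation ring of $\mathbb H$.

If $\lambda$ vanishes on $U^-$, then $D_\lambda$ is the restriction to $F$ of a combination of the $D'_i,D''_i$ with coefficients in that ring. So it preserves $\mathcal O_w$ and $\mathfrak m_w$. The induced derivation kills $k_C$ and the $\bar s_j$, and takes the value $\lambda(u)$ on $\omega_{\bar u}$ for $u\in U^0$. It is therefore $D_{\bar\lambda}$.

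*Step 5: induction.* The valuation $\nu$ induces a valuation of smaller rank on $k_w$, with ring $\mathcal O/\mathfrak m_w$, ideal $\mathfrak m/\mathfrak m_w$ and residue field $k$. The hypotheses other than (3) clearly pass to $(k_w,\overline{U^0})$.

For (3), let $u\in U^0\setminus U^-$ and choose $j$ with $\nu(\partial_ju)\le\nu(u)$. Then $w(\partial_ju)=w(u)=0$, so the same inequality holds for the residues.

Apply the induction hypothesis, and let $V\subseteq U^0$ be the preimage of the resulting subspace. If $\lambda$ vanishes on $U\cap\mathfrak m$, then it vanishes on $U^-$, and its reduction vanishes on $\overline{U^0}\cap(\mathfrak m/\mathfrak m_w)$. Both conclusions follow by composing the two reductions. ∎

### 3.5 The near-fiber theorems

**Theorem 3.6 (Decoding and steering).** Fix a teacher with core $(h,\beta)$ on $\mathcal X$, and fix an architecture. There exist $\alpha\in(0,1]$, $M<\infty$, and a finite set $\mathcal Q$ of pairs

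$$
(Q,R)\in\mathbb Q^{m\times n}\times\mathbb Q^{n\times m},\qquad QR=I_m,
$$

with the following property. Every admissible $\theta$ has a set $B_\theta\subset\mathbb R^m$ of at most $M$ offsets. For every $\varepsilon\in(0,1]$, outside a set of volume at most $M\varepsilon^\alpha$, each $x$ with $|g_\theta(x)-f(x)|\le\varepsilon$ admits $(Q,R)\in\mathcal Q$ and $c\in B_\theta$ such that

$$
|Qu_\theta(x)+c-h(x)|\le M\varepsilon^\alpha,
\tag{4}
$$

$$
|S_{R_l}\,g_\theta(x)-\beta_l(x)|\le M\varepsilon^\alpha\qquad(1\le l\le m).
\tag{5}
$$

Here $R_l$ is the $l$th column of $R$.

For classification, let $d\ge2$ and let $f$ and $g$ be scalar. Assume that $\partial f/\partial x_d>0$ on $\mathcal X$ and that $f(s,0)<0<f(s,1)$ for all $s\in[0,1]^{d-1}$. Every regular point of a decision boundary has such a neighborhood after an affine change of coordinates. The boundary $H=\{f=0\}$ is then an analytic graph $\zeta(s)=(s,\varphi(s))$. Let $\operatorname{err}(\theta)$ be the volume of the symmetric difference of $\{g_\theta>0\}$ and $\{f>0\}$.

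**Theorem 3.7 (Decoding from labels).** Fix such a teacher, with core features $h$ on $H$, and fix an architecture. There exist $\alpha>0$, $M<\infty$ and a finite set $\mathcal Q$ of rational matrices with the following property. Every admissible $\theta$ has a set $B_\theta$ of at most $M$ offsets. Suppose $\varepsilon\in(0,1]$ and $\operatorname{err}(\theta)\le\varepsilon$. Then, for all $s$ outside a set of volume at most $M\varepsilon^\alpha$, some boundary point $x$ of $\{g_\theta>0\}$ satisfies $|x-\zeta(s)|\le\sqrt\varepsilon$ and satisfies (4) for some $Q\in\mathcal Q$ and $c\in B_\theta$.

*Proof of both theorems.* Call the two settings the value case and the label case.

In the value case, put $d'=d$ and $\xi_\theta(s)=\zeta(s)=s$. Call $(\theta,\varepsilon,s)$ *close* if $|g_\theta(s)-f(s)|\le\varepsilon$.

In the label case, put $d'=d-1$. The set $\{y\in(0,1):g_\theta(s,y)>0\}$ has finitely many boundary points in $(0,1)$. If there are any, let $\xi_\theta(s)=(s,y)$, where $y$ is the one nearest to $\varphi(s)$, with ties broken downward. Call $(\theta,\varepsilon,s)$ *close* if $\xi_\theta(s)$ exists and $|\xi_\theta(s)-\zeta(s)|\le\varepsilon$.

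In both cases, closeness also requires that $\theta$ be admissible, $0<\varepsilon\le1$ and $s\in(0,1)^{d'}$.

*Step 1: reduction to a gradient estimate.* Call a definable family $T_{\theta,\varepsilon}\subseteq(0,1)^{d'}$ *thin* if its volumes are at most $M\varepsilon^a$ for some fixed $M,a>0$. Finite unions of thin families are thin.

Let $\Phi(Q,R,N)$ be the following definable condition on $(\theta,\varepsilon,s)$. The maps $\xi_\theta$ and $u_\theta\circ\xi_\theta$ are $C^1$ near $s$, and

$$
\big|\nabla\big((Qu_\theta-h)\circ\xi_\theta\big)(s)\big|\le\varepsilon^{1/N}.
\tag{6}
$$

In the value case, the condition also requires that $QR=I$ and that (5) hold with right side $\varepsilon^{1/N}$. In the label case, $R$ is ignored.

**Claim.** There are a thin family, an integer $N$ and finitely many rational pairs $(Q,R)$ such that every close triple avoiding that family satisfies one of the conditions $\Phi(Q,R,N)$.

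Given the claim, apply Lemma 3.2(ii) to the coordinates of $(h-Qu_\theta)\circ\xi_\theta$ on their $C^1$ loci. This produces $B_\theta$ and turns (6) into (4), proving Theorem 3.6.

For Theorem 3.7, take $\varepsilon$ small; larger values are absorbed into $M$. Outside a set of $s$ of volume $\sqrt\varepsilon$, the two classifiers disagree on a part of the vertical segment of length less than $\sqrt\varepsilon$. The student then takes both labels within $\sqrt\varepsilon$ of $\zeta(s)$. So $(\theta,\sqrt\varepsilon,s)$ is close, and the claim applies.

Suppose the claim is false. By the compactness theorem, some elementary extension of the real exponential field contains a close triple $(\theta,\varepsilon,s)$ that avoids every thin family and violates every $\Phi(Q,R,N)$. The remaining steps derive a contradiction.

*Step 2: a valued differential field.* For real $\delta>0$, the family that is the whole cube when $\varepsilon>\delta$ and empty otherwise is thin. So $\varepsilon$ is infinitesimal.

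Let $C_0$ and $K_0$ be the definable closures of $(\theta,\varepsilon)$ and $(\theta,\varepsilon,s)$ over $\mathbb R$. Both are elementary substructures. Definable families with empty interiors are thin. Hence $s$ is interior to every $C_0$-definable set containing it, and every $C_0$-definable function defined at $s$ is $C^1$ near $s$.

Each element of $K_0$ is the value at $s$ of such a function. Partial differentiation therefore defines derivations $\partial_j$ on $K_0$. Their constant field is $C_0$, since a definable function has finitely many critical values. Extend them to the algebraically closed field $K=K_0(\mathrm i)$, whose constant field is $C=C_0(\mathrm i)$. Put

$$
\mathcal O=\{a:|a|\le\varepsilon^{-1/N}\text{ for all }N\},
\qquad
\mathfrak m=\{a:|a|\le\varepsilon^{1/N}\text{ for some }N\},
$$

where $N$ ranges over the ordinary positive integers. Then $\mathcal O\supseteq\mathbb R$ is a valuation ring with maximal ideal $\mathfrak m$. Denote its valuation by $\nu$ and its residue field by $k$.

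By Lemma 3.2(i), the families $\{|a|\le\varepsilon^{1/N},\ |\nabla a|\ge\varepsilon^{1/(2N)}\}$ are thin. Hence $\partial_j\mathfrak m\subseteq\mathfrak m$.

A nonzero function analytic near a closed cube has sublevel sets $\{|a|\le\delta\}$ of volume $O(\delta^c)$ for some $c>0$. This is a standard consequence of Weierstrass preparation. Consequently:

> $(*)$ If $a\not\equiv0$ is definable over $\mathbb R$ and analytic near $[0,1]^{d'}$, then $a(s)$ has nonzero residue.

*Step 3: the student generates a tight pair.* Let $x=\xi_\theta(s)$, let $z$ be its trace, and put $p=(x,z)$. Renumber so that $u_1,\dots,u_{n'}$ form a $\mathbb Q$-basis of the exponents modulo $C_0$. For all $j$ there are rationals $q_{ji}$ and $c_j\in C_0$ with

$$
u_j=\sum_{i\le n'}q_{ji}u_i+c_j,
\qquad
E_j=\exp(c_j)\prod_{i\le n'}E_i^{q_{ji}}.
\tag{7}
$$

These relations are semialgebraic over $C_0$.

Choose a transcendence basis $p^0\in K_0^r$ of $C_0(p)/C_0$ among the coordinates of $p$. Then $p=\pi(p^0)$ for a map $\pi$ that is semialgebraic over $C_0$ and retains those coordinates. The point $p^0$ lies on no algebraic hypersurface over $C_0$. So $\pi$ is injective and $C^1$ on a ball around $p^0$, and any finitely many $C_0$-semialgebraic properties of $p$ persist on the image of a small enough ball. Use this for membership in $Z$ at $\theta$, the relations (7), positivity of the $E_j$, the condition $x\in(0,1)^d$, and, in the label case, the truth value of $g>0$.

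Consider

$$
\Psi=(\log E_i-u_i)_{i\le n'}\circ\pi .
$$

Its Jacobian at $p^0$ expresses the $\omega_{u_i}$ in terms of $dp^0$. By Lemma 3.3 it has rank $n'$. Near $p^0$, the set $\Psi^{-1}(0)$ is therefore a $C^1$ manifold of dimension $r-n'$. By (7), its points give unshifted traces. A trace is determined by its input, so projection to the input is injective on this manifold. Hence $r-n'\le d$.

If equality holds, invariance of domain shows that the projection covers a neighborhood of $x$. In the label case this is impossible, because the label is constant on the projection and $x$ is a boundary point. These facts from calculus and topology hold in $K_0$ by transfer. Thus in both cases

$$
r\le d'+n'.
$$

The independent forms $ds_j$ and $\omega_{u_i}$, $i\le n'$, are therefore a basis of $\Omega_{C(p)/C}$. Each $\partial_j$ takes the values $0$ and $1$ on this basis, so it maps $C(p)$ into itself.

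Next arrange (3). The function $a\mapsto\min_j\nu(\partial_ja)$ defines a finite filtration of $\operatorname{span}_{\mathbb Q}(u_1,\dots,u_{n'})$. Choose an adapted basis $a_1,\dots,a_{n'}$, so that the value of this function on a rational combination is the least of its values on the basis elements that occur. Lemma 3.2(ii), transferred to $C_0$, gives $c'_i\in C_0$ with $|a_i-c'_i|\le M|\nabla a_i|$ for a real $M$. Then

$$
U=\operatorname{span}_{\mathbb Q}\{a_i-c'_i\}
$$

satisfies (3).

Choose $C_1\subseteq C$ finitely generated over $\mathbb R$ and containing the $c'_i$. Take it large enough that $C_1(p)$ is closed under the $\partial_j$ and has transcendence degree $r$ over $C_1$. Let $F$ be the algebraic closure of $C_1(p)$ in $K$.

The pair $(F,U)$ satisfies the hypotheses of Theorem 3.5. That theorem gives $V\subseteq U\cap\mathcal O$ such that $(k_F,\bar V)$ is tight, where $k_F\subseteq k$ is the residue field of $F$.

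*Step 4: decoding.* Evaluate the teacher at $x$. All its nodes lie in $\mathcal O$. Its exponentials, and the arguments of its reciprocals, roots and logarithms, are units. Differentiating gate by gate in $\Omega_{k/k^\partial}$ gives

$$
d\bar f-\sum_{j\le d}\overline{f_{x_j}}\,d\bar x_j
=\sum_i\bar\gamma_i\,\omega_{\bar v_i}
=\sum_l\bar\beta_l\,\omega_{\bar h_l}.
\tag{8}
$$

The first equality is the chain rule: at gate $i$, the identity $d\bar E/\bar E=d\bar v_i+\omega_{\bar v_i}$ puts $\omega_{\bar v_i}$ in the role of $db_i$. The second follows from (1), because each teacher function has the same residue at $x$ as at $\zeta(s)$.

By closeness, $\bar f=\bar g$ in the value case and $\bar f=0$ in the label case. So $\bar f$ and $\bar x$ have coordinates in $k_F$. By tightness, each output coordinate of (8) is a $k$-combination of the $d\bar s_j$ and the $\omega_{\bar u}$, $u\in V$. Evaluation on $\partial_j$ shows that no $d\bar s_j$ occurs.

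Lemma 3.3 says that $k\otimes_{\mathbb Q}(\mathcal E(k)/k^\partial)$ embeds in $\Omega_{k/k^\partial}$. Hence every linear map $\mu:\mathcal E(k)\to\mathbb Q$ that vanishes on $\bar V+k^\partial$ satisfies

$$
\sum_l\mu(\bar h_l)\,\bar\beta_l=0.
$$

The $\beta_l\circ\zeta$ are $\mathbb Q$-independent, so by $(*)$ the $\bar\beta_l$ are too. Thus $\mu(\bar h_l)=0$ for every such $\mu$, and $\bar h_l\in\bar V+k^\partial$.

Choose $\tilde h_l\in V$ such that $\tilde h_l-h_l$ has constant residue. There is a rational matrix $Q$ with $\tilde h-Qu\in C_0^m$. All entries of $\nabla(Qu-h)$ then lie in $\mathfrak m$, which is (6) for some $N$. This is the required contradiction in the label case.

*Step 5: steering.* In the value case, $x=s$. The $\tilde h_l$ are independent modulo $U\cap\mathfrak m$. Indeed, $q\cdot\tilde h\in\mathfrak m$ puts $\nabla(q\cdot h)$ in $\mathfrak m^d$, and $(*)$ then forces $q=0$.

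Choose linear maps $\lambda_l:U\to\mathbb Q$ that vanish on $U\cap\mathfrak m$ and satisfy $\lambda_l(\tilde h_i)=\delta_{li}$. Extend them by zero on $C_0$, and put $R_{jl}=\lambda_l(u_j)$. Then $QR=I$.

The basis of $\Omega_{k_F/k_F^\partial}$ from Definition 4 stays independent in $\Omega_{k/k^\partial}$. Comparing coefficients in (8) gives $D_{\bar\lambda_l}\bar g=\bar\beta_l$. By Theorem 3.5(2), all coordinates of

$$
D_{\lambda_l}g-\beta_l
\tag{9}
$$

lie in $\mathfrak m$.

It remains to identify $D_{\lambda_l}g$ with the steering response. The Jacobian of $\Xi=(x\circ\pi,\Psi)$ at $p^0$ expresses the basis $(ds_j,\omega_{u_i})$ in terms of $dp^0$, so it is invertible. For small $t$, define

$$
p(t)=\pi\Big(\Xi^{-1}\big(s,\ t\lambda_l(u_1),\dots,t\lambda_l(u_{n'})\big)\Big).
$$

By (7), this gives a trace at input $s$ with shift $tR_l$. It is the only such trace, by admissibility. The Jacobian of $\pi\circ\Xi^{-1}$ expresses $dp$ in terms of $(ds_j,\omega_{u_i})$ in $\Omega_{K/C}$. The same expression holds in $\Omega_{F/F^\partial}$, since these forms are a basis there and stay independent in $\Omega_{K/C}$. Hence $p'(0)=D_{\lambda_l}p$, and $S_{R_l}g_\theta(s)=D_{\lambda_l}g$.

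Together with (6) and (9), this shows that $\Phi(Q,R,N)$ holds for some $N$. The contradiction proves the claim. ∎

### 3.6 Consequences for common representation properties

The scalar risk is the coarsest observable considered by Sevetlidis (2026). It already certifies that the core is accessible and used.

**Corollary 3.8 (Certification by risk).** Let $X$ have a bounded density on $\mathcal X$. Use square loss with square-integrable labels and $\mathbb E[Y\mid X]=f(X)$, or cross-entropy with conditional label distribution $f(X)$. If an admissible $\theta$ has excess risk at most $\Delta\in(0,1]$, then with probability at least $1-M\Delta^{\alpha/3}$ over $X$, inequalities (4) and (5) hold with right side $M\Delta^{\alpha/3}$.

*Proof.* In both cases $\mathbb E|g_\theta-f|^2\le\Delta$, by Pinsker's inequality in the second. Apply Markov's inequality and Theorem 3.6 with $\varepsilon=\Delta^{1/3}$. ∎

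**Corollary 3.9 (Converse to the augmentation obstruction).** In the same setting and with the same probability, one of at most $M$ invertible affine maps $A$, chosen in advance for $\theta$, satisfies

$$
A\,u_\theta(X)=\big(h(X),\,q_A(X)\big)+O(\Delta^{\alpha/3}),
$$

where $q_A$ has $n-m$ coordinates. In particular:

1. *Compression.* If $n<m$, the excess risk is bounded away from zero over all weights.
2. *Minimality.* If $n=m$, then $u_\theta(X)$ is within $O(\Delta^{\alpha/3})$ of one of the points $A^{-1}h(X)$.

*Proof.* Each $Q$ has rank $m$. Complete it to an invertible matrix and use (4). The inverses are uniformly bounded because there are finitely many of them. If $n<m$, then $\mathcal Q$ is empty, so Corollary 3.8 forces $M\Delta^{\alpha/3}\ge1$. ∎

Thus, for almost every multilayer teacher, no fixed architecture with fewer exponents than the teacher has neurons can approximate it arbitrarily well. Additional ReLU units, products and diverging weights do not help. When $n=m$, absence claims also become available. On the stated event and at the stated resolution, $u_\theta$ carries at most $\log_2M$ bits beyond the core.

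**Corollary 3.10 (One probe under bounded weights).** Suppose the student is a circuit that satisfies Definition 2 for every $\theta$ in a compact set $\Theta$. There are $M,\alpha'>0$ such that every $\theta\in\Theta$ with excess risk at most $\Delta\in(0,1]$ has a single affine probe with

$$
\sup_{\mathcal X}|Qu_\theta+c-h|\le M\Delta^{\alpha'}.
$$

*Proof.* For small $\Delta$, one probe from Corollary 3.8 works on a set whose volume is bounded below. Its offset is bounded. Its error extends holomorphically, with a uniform bound, to a fixed complex neighborhood of $\mathcal X$. A function with these bounds that is at most $\delta$ on such a set is $O(\delta^a)$ on $\mathcal X$, with uniform constants and $a>0$ (Vessella, 1999). Larger $\Delta$ is absorbed into $M$. ∎

## 4 Algebraic Witnesses

### 4.1 Several probes are necessary

On $[-1,1]$, take $f(x)=\exp(x^2)$, whose core is $h(x)=x^2$. Consider the analytic student

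$$
t=\sigma(\theta x),\quad y=\tfrac12(1+t)x,\quad u=y^2,\quad E=\exp u,\quad g=tE+(1-t)E^4.
$$

As $\theta\to\infty$, bounded convergence gives $g\to f$ in $L^2$. The exponent $u$ tends to $x^2$ on the right half and to $x^2/4$ on the left half.

The limits of $1,x,t,y,u,E,g$, together with $x^2$, are linearly independent. To see this, restrict a relation to the left half to remove the two exponentials, and then compare polynomial coefficients on the two halves. Hence the $L^2$ distance from $h$ to the span of $1,x,t,y,u,E,g$ has a positive limit.

The risk tends to zero, yet no single affine probe on these units succeeds. The two probes $u$ and $4u$ do. This cannot happen in an exact fiber of analytic networks, where an identity on a set of positive volume holds everywhere.

### 4.2 The exponent must depend on the student

On $[0,1]$, keep the same teacher and take

$$
u=x^2+\delta x,\qquad g=\exp(u)\sum_{j\le k}\frac{(-\delta x)^j}{j!},\qquad0<\delta\le1.
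$$

The prediction error is $O(\delta^{k+1})$. For all real $Q$ and $c$, the polynomial $Qu+c-x^2$ has a coefficient of size at least $\delta/2$. By the Remez inequality, its supremum on any set of fixed positive length is at least a constant times $\delta$. Therefore $\alpha\le1/(k+1)$. No rate better than a power holds in general, and no exponent works for all architectures.

### 4.3 Labels constrain only the boundary

On $[0,1]^2$, the networks

$$
f=1+x_2-\exp\big((1+x_1)/3\big),\qquad g=\log(1+x_2)-(1+x_1)/3
$$

assign the same labels. The core $h=(1+x_1)/3$ and the student's only exponent $u=\log(1+x_2)$ agree on the decision boundary. Under the uniform distribution on the square they are independent. So the conclusion of Theorem 3.7 cannot be extended to the whole input space.

## 5 Discussion and Limitations

The theorems concern a fixed architecture as the error tends to zero. The compactness argument gives no values for $\alpha$ or $M$, so it does not show that the losses reached in practice are small enough. Some dependence on size is unavoidable, since polynomials of growing degree approximate every teacher and have no exponents at all. An explicit bound is the main open problem.

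Decoding is by a bounded list. The correct probe may depend on the input, and the theorem does not say that this choice can be read from $u_\theta$. Probes may combine exponents from several layers. The steering statement is first order, and it concerns shifts inside exponential and logarithmic gates.

Inputs must have a density, so the results cover real-valued tokens and not discrete ones. GELU in its error-function form is not covered. Periodic activations cannot be admitted in general: a fixed architecture with sine and arcsine units approximates every continuous function on $\mathcal X$ (Yarotsky, 2021), so Corollary 3.9(1) has no analogue for them.

## 6 Conclusion

Predictor-preserving augmentation shows that a representation may contain more than its predictor reveals. For smooth teachers, this paper shows that a sufficiently accurate student of fixed architecture cannot contain less than the core. Small risk forces those features to be decodable from a bounded list of probes and to have the teacher's first-order effect on the output. The rate is a power of the risk, whatever the student's weights and however they were obtained.
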